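\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\calT{\mathcal{T}}
\def\calF{\mathcal{F}}
\def\bR{\mathbf{R}}
\def\bT{\mathbf{T}}
\def\bI{\mathbf{I}}
\def\bA{\mathbf{A}}

\title{On Tail Dependence Matrices\\ \Large A Dimension-Free Comparison with Finitely Valued Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every tail dependence matrix (TDM) is a correlation matrix, and the converse is false. We prove a partial converse, uniform in the dimension, for matrices whose off-diagonal entries lie in a fixed finite set $L\subset[0,1)$. There are an exponent $m$ and a factor $c>0$, depending only on $L$, such that replacing each off-diagonal entry $\rho$ of any such correlation matrix by $c\rho^m$ gives a TDM. Examples show that the exponent, the factor and the finiteness of $L$ are all needed in general. As an application, consider a family of matrices in which each off-diagonal entry is zero or one of $k$ parameters. The parameter values that give TDMs in all dimensions span the same linear space as the non-negative values that give correlation matrices in all dimensions. So positive semidefiniteness alone decides whether the limiting constraint region is degenerate. In contrast, the exact realization problem is NP-complete even when every off-diagonal entry is $0$ or $\alpha$, for any sufficiently small fixed rational $\alpha>0$.
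\end{abstract}

\section{Introduction}

Dependence among many risks is usually reported one pair at a time. For joint extremes, the standard pairwise summary of random variables $X_1,X_2$ with continuous distribution functions $F_1,F_2$ is the tail dependence coefficient
\[
\chi(X_1,X_2)=\lim_{u\downarrow0}\frac{\Pr(F_1(X_1)\le u,\ F_2(X_2)\le u)}{u},
\]
when this limit exists. A matrix of the form $(\chi(X_i,X_j))_{i,j\le d}$ is a tail dependence matrix (TDM), and $\calT_d$ denotes the set of these. Embrechts, Hofert and Wang \cite{EHW} described $\calT_d$ through the Bernoulli compatible matrices (BCMs), which are the matrices $\mathbb{E}(\mathbf{X}\mathbf{X}^{\mathsf T})$ with $\mathbf X$ taking values in $\{0,1\}^d$. In particular, every TDM is a correlation matrix. Fiebig, Strokorb and Schlather \cite{FSS} showed that $\calT_d$ is a polytope and found its facets for $d\le6$. Jan{\ss}en, Neblung and Stoev \cite{JNS} proved that deciding membership in $\calT_d$, the realization problem, is NP-complete.

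The question studied here is suggested by the work of Shyamalkumar and Tao \cite{ST} on parametric families. Their equi-correlation, finite-range Toeplitz and two-sector families share one form: the number $k$ of parameters is fixed, the dimension grows, and each off-diagonal entry is zero or one of the parameters. Each dimension gives a constraint polytope in $[0,1]^k$. For their two-dependent family this is the same polygon for all $d\ge6$. Other families degenerate. If one risk has coefficient $\alpha$ with each of $d-1$ mutually tail independent risks, then $\alpha\le1/(d-1)$, and only $\alpha=0$ is valid in all dimensions. This collapse is already visible to the much weaker test of positive semidefiniteness, which requires $\alpha\le1/\sqrt{d-1}$. We ask whether that is always so. \emph{Can the constraint polytopes of a family degenerate as the dimension grows, while its region of non-negative correlation matrices does not?}

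We show that they cannot, with no assumption of symmetry or sparsity on the family. To our knowledge this comparison has not been considered before. The closest earlier results concern a single parameter and belong to spectral graph theory; we discuss them in section 6.

In section 2, we state the main theorem. For a finite set $L\subset[0,1)$, one map $\rho\mapsto c\rho^m$ turns all correlation matrices with off-diagonal entries in $L$ into TDMs. We deduce the answer to the above question, and give three examples that mark the limits of the theorem. In section 3, we enlarge a correlation matrix by points that represent its large equi-correlated sectors. In section 4, we prove the theorem by factorizing a power of the enlarged matrix. In section 5, we show that the realization problem is NP-complete for matrices with a single small non-zero off-diagonal value that is fixed in advance. This strengthens the result of \cite{JNS}, where the values are part of the input.

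\medskip
\noindent{\bf Notation:} Matrices are in bold, $\bI$ is the identity, and $\mathbf J$ is the matrix of ones. The entrywise $m$-th power of $\bR$ is $\bR^{\circ m}$, and $1_A$ is the indicator of $A$. We abbreviate positive semidefinite to PSD. A matrix is completely positive if it is a finite sum of matrices $\mathbf x\mathbf x^{\mathsf T}$ with $\mathbf x\ge\mathbf 0$.

\section{From Correlation Matrices to TDMs}

We start from a known characterization; see Remark 17 of \cite{FSS}, Theorem 1 of \cite{KSSW} and Theorem 2.1 of \cite{ST}.

\begin{theorem}\label{bcm}
A $d\times d$ matrix $\bT$ with unit diagonal is a TDM if and only if $\bT/d$ is a BCM.
\end{theorem}

It is convenient to restate this in terms of the set $S$ of risks that are extreme together.

\begin{corollary}\label{sets}
A symmetric matrix $\bT=(t_{ij})$ with unit diagonal is a TDM if and only if there is a finite measure $\mu$ on the subsets $S$ of $\{1,\dots,d\}$ with
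\[
\mu(i,j\in S)=t_{ij}\quad(i\ne j),\qquad \mu(i\in S)\le1\quad\text{for all }i.
\]
In that case $\mu$ can be chosen with $\mu(i\in S)=1$ for all $i$.
\end{corollary}
\begin{proof}
If $\bT/d=\mathbb E(\mathbf X\mathbf X^{\mathsf T})$, take $d$ times the law of $\{i:X_i=1\}$. Conversely, add mass to singletons until $\mu(i\in S)=1$ for all $i$. The non-empty sets then have total mass at most $d$. Adjust the mass of the empty set to make the total $d$, and divide by $d$.
\end{proof}

The following is our main result. It is proved in sections 3 and 4.

\begin{theorem}\label{main}
Let $L\subset[0,1)$ be finite. There are constants $t\in\mathbb N$, $m_0\ge1$ and $c\in(0,1]$, depending only on $L$, with the following property. Let $\bR$ be a symmetric matrix of any dimension, with unit diagonal and off-diagonal entries in $L$. Suppose that its principal submatrices of order at most $t$ are PSD, as is the case if $\bR$ is a correlation matrix. Then for every real $m\ge m_0$:
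\begin{enumerate}
\item[(i)] $(1-c)\bI+c\,\bR^{\circ m}$ is a TDM;
\item[(ii)] $\bR^{\circ m}$ is completely positive;
\item[(iii)] if no positive element of $L$ has its square in $L$, then $\bR^{\circ m}$ is itself a TDM.
\end{enumerate}
\end{theorem}

A \emph{pattern with $k$ parameters} assigns a label $\pi_{ij}=\pi_{ji}\in\{0,1,\dots,k\}$ to each off-diagonal position of a square matrix. For $\alpha\in[0,1]^k$, let $\mathbf M_\pi(\alpha)$ have unit diagonal and off-diagonal entries $\alpha_{\pi_{ij}}$, where $\alpha_0=0$. For an arbitrary family $\calF$ of such patterns, of any dimensions, put
\begin{align*}
\mathcal P(\calF)&=\{\alpha\in[0,1]^k:\mathbf M_\pi(\alpha)\text{ is a TDM for all }\pi\in\calF\},\\
\mathcal R(\calF)&=\{\alpha\in[0,1]^k:\mathbf M_\pi(\alpha)\text{ is PSD for all }\pi\in\calF\}.
\end{align*}
Both sets are convex and contain the origin, and $\mathcal P(\calF)\subseteq\mathcal R(\calF)$.

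\begin{corollary}\label{span}
For every family $\calF$ of patterns with $k$ parameters, $\mathcal P(\calF)$ and $\mathcal R(\calF)$ have the same linear span. Moreover, $\mathcal P(\calF)$ has non-empty interior if and only if $\mathcal R(\calF)$ contains a point whose coordinates are positive and distinct.
\end{corollary}
\begin{proof}
Let $\rho\in\mathcal R(\calF)$. After halving $\rho$ we may assume that its coordinates are less than $1$. By Theorem \ref{main}, $c(\rho_1^m,\dots,\rho_k^m)\in\mathcal P(\calF)$ for all $m\ge m_0$. So the span of $\mathcal P(\calF)$ contains $(f(\rho_1),\dots,f(\rho_k))$ for every polynomial $f(x)$ divisible by $x^{\lceil m_0\rceil}$. Such a polynomial can take any prescribed values at finitely many positive numbers. Hence the span contains $\rho$, and it is $\mathbb R^k$ if the $\rho_l$ are positive and distinct. A convex set that contains the origin and spans $\mathbb R^k$ has non-empty interior. Conversely, a subset of $[0,1]^k$ with non-empty interior contains a point with positive and distinct coordinates.
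\end{proof}

The next three examples show that the exponent, the factor and the finiteness of $L$ are each needed in Theorem \ref{main}(i). In all of them the measures of Corollary \ref{sets} are chosen with $\mu(i\in S)=1$. The TDM is then the Gram matrix in $L^2(\mu)$ of the indicators of the events $\{i\in S\}$.

\begin{example}[The exponent is needed]\label{ex1}
Arrange five sectors of $n$ risks in a cycle. Let the entries of $\bR$ be $1/2$ within a sector, $3/10$ between neighboring sectors, and $0$ otherwise. With $\mathbf C$ the adjacency matrix of the five-cycle,
\[
\bR=\tfrac12\bI+\left(\tfrac12\bI_5+\tfrac3{10}\mathbf C\right)\otimes\mathbf J_n .
\]
This is PSD, since the least eigenvalue of $\mathbf C$ is $-(1+\sqrt5)/2>-5/3$. Suppose that $(1-c)\bI+c\bR$ is a TDM, and let $N_s$ be the number of elements of $S$ in sector $s\in\mathbb Z_5$. A set of positive mass lies within two neighboring sectors, so $\sum_sN_s^2\ge2\sum_sN_sN_{s+1}$. Integrating gives $n+cn(n-1)/2\ge3cn^2/5$, whence $c\le10/n$. So no factor $c>0$ works in all dimensions with $m=1$.
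\end{example}

\begin{example}[The factor is needed]\label{ex2}
Take orthonormal vectors $e_0$, $e_i$ $(1\le i\le n)$ and $e_{ij}=e_{ji}$ $(i\ne j)$. Let $\bR$ be the Gram matrix of the unit vectors
\[
v=e_0,\qquad u_i=\frac{e_0+\sqrt{15}\,e_i}{4},\qquad y_{ij}=\frac{e_0+\sqrt{15}\,(e_i+e_j)+\sqrt{33}\,e_{ij}}{8}.
\]
Its off-diagonal entries lie in $\{2^{-1},\dots,2^{-6}\}$. Suppose that $\bR^{\circ m}$ is a TDM for some $m>0$, and put $x=2^{-m}$. For distinct $i,j,l$, the corresponding indicators $V,U_i,Y_{ij}$ satisfy
\[
\langle U_i,Y_{ij}\rangle=x,\quad\langle Y_{ij},Y_{il}\rangle=x^2,\quad\langle V,Y_{ij}\rangle=x^3,\quad\langle U_i,U_j\rangle=x^4 .
\]
Let $\bar Y_i$ be the average of $Y_{ij}$ over $j\ne i$. Then $\|\bar Y_i-xU_i\|^2=(1-x^2)/(n-1)$, and so
\[
\int V(1-U_i)\bar Y_i\,d\mu=\int V(1-U_i)(\bar Y_i-xU_i)\,d\mu\le(n-1)^{-1/2}.
\]
Now integrate the pointwise inequality
\[
VY_{ij}\le U_iU_j+V(1-U_i)Y_{ij}+V(1-U_j)Y_{ij},
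\]
and average over $i\ne j$. This gives $x^3\le x^4+2(n-1)^{-1/2}$, which fails for large $n$. So no exponent works in all dimensions with $c=1$.
\end{example}

\begin{example}[Finiteness is needed]\label{ex3}
Suppose that the conclusion of Theorem \ref{main}(i) holds, with some integer $m\ge1$ and some $c>0$, for all correlation matrices with off-diagonal entries in $[1/4,3/4]$. Let $B$ be the set of rational points of the unit ball of $\mathbb R^n$. Index risks by $B\times\mathbb N$, and give distinct risks $(u,j)$ and $(v,j')$ the correlation $(2+u\cdot v)/4$. Every finite set of risks then has a correlation matrix of the stated kind, and hence a measure as in Corollary \ref{sets}.

The non-empty subsets of $B\times\mathbb N$, with the product topology, form a locally compact space covered by the compact open sets $\{i\in S\}$. Along finite sets of risks that increase to $B\times\mathbb N$, these measures therefore have a vague limit point $\mu$, and it has all the prescribed values $\mu(i\in S)$ and $\mu(i,j\in S)$. The averages over $j$ of the indicators of $(u,j)$ are Cauchy in $L^2(\mu)$. Their limits $X_u$ satisfy
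\[
0\le X_u\le1,\qquad\int X_u\,d\mu\le1,\qquad\langle X_u,X_v\rangle=c\left(\frac{2+u\cdot v}{4}\right)^m=\sum_{|\beta|\le m}b_\beta u^\beta v^\beta,
\]
where $\beta$ is a multi-index and $b_\beta>0$. The vectors $(\sqrt{b_\beta}\,u^\beta)_\beta$ span their coordinate space and have the same Gram matrix as the $X_u$. Hence $X_u=\sum_\beta Z_\beta u^\beta$ for functions $Z_\beta$ with $\|Z_\beta\|^2=b_\beta$. Almost everywhere, this polynomial in $u$ takes values in $[0,1]$ on the unit ball.

By the Bernstein--Szeg\H{o} inequality \cite{BE}, a polynomial $\varphi$ of degree at most $m$ with $0\le\varphi\le1$ on $[-1,1]$ satisfies $\varphi'(0)^2\le m^2\varphi(0)(1-\varphi(0))$. Applied along the gradient at the origin, this gives $\sum_{|\beta|=1}Z_\beta^2\le m^2X_0$. Integrating, $ncm2^{-m-1}\le m^2$, which fails for large $n$.
\end{example}

\section{Adjoining the Centers of Large Sectors}

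A large equi-correlated sector behaves as if its members were one common vector plus orthogonal noise. In this section we adjoin these common vectors to the matrix, and then do the same for sectors formed by the new vectors. The enlarged matrix need not be PSD, but its small principal submatrices will be. Ramsey's theorem and large regular simplices are used in a related way for spherical codes in \cite{Bukh,BDKS}, and weak limits of vectors with finitely many inner products are studied model-theoretically in \cite{CH}.

Put $\bar L=L\cup\{0,1\}$. Let $\gamma$ be the least distance between distinct elements of $\bar L$, and let $D=\lceil4/\gamma^2\rceil$. A \emph{$t$-system} is a finite set $P$ with a symmetric function $r:P\times P\to\bar L$ whose principal submatrices of order at most $t$ are PSD. Thus any $t$ points can be represented by vectors with inner products $r$. The \emph{level} of a point $x$ is $r(x,x)$. A \emph{simplex} is a set of at least two points of a common level $\ell$ on whose distinct pairs $r$ takes a common value $\rho<\ell$.

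\begin{lemma}\label{majority}
Let $Y$ be a simplex and $x$ a point of a $(D+3)$-system. Then $r(x,\cdot)$ is constant on $Y$ apart from at most $D$ points.
\end{lemma}
\begin{proof}
Suppose that $Y$ contains $n=\lfloor2/\gamma^2\rfloor+1$ disjoint pairs $y_j,y_j'$ with $r(x,y_j)>r(x,y_j')$. Together with $x$ these are at most $D+3$ points, so we may regard them as vectors. The vector $w=\sum_j(y_j-y_j')$ has $|w|^2=2n(\ell-\rho)\le2n$ and $\langle x,w\rangle\ge n\gamma$. Since $|x|\le1$, this forces $n\le2/\gamma^2$, a contradiction. So a maximal family of such pairs covers at most $D$ points, and $r(x,\cdot)$ is constant on the rest of $Y$.
\end{proof}

\begin{lemma}\label{closure}
There are $t$ and $N$, depending only on $L$, such that every $t$-system can be extended, by adding points of level less than $1$, to a $(D+3)$-system $P$ with the following property. For every simplex $Y\subseteq P$ with at least $N$ points there is a point $p\in P$ of lower level such that, for each $x\in P$,
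\begin{equation}\label{limit}
r(x,y)=r(x,p)\quad\text{for all but at most $D$ points }y\in Y.
\end{equation}
\end{lemma}
\begin{proof}
Call $p$ a \emph{center} of a simplex $Y$ with common value $\rho$ if $r(p,p)=r(p,y)=\rho$ for all $y\in Y$. We first show how to adjoin centers for the simplices of one level $\ell$ so that the result is a $t'$-system, for a given $t'\ge D+3$.

There are finitely many symmetric matrices of order at most $t'$ with entries in $\bar L$. Choose $n$ so that each of them that is not PSD has an eigenvalue less than $-1/n$. Choose $N_\ell>8D(t'n)^2$, and start from a $(t'n)$-system. Call a set a \emph{block} if it is a single point or a simplex of level $\ell$ with exactly $N_\ell$ points.

Let $Y,Y'$ be blocks, possibly equal, and draw $y,y_1\in Y$ and $y',y_1'\in Y'$ independently and uniformly. Changing one argument at a time and using Lemma \ref{majority}, we have
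\[
\Pr\big(r(y,y')\ne r(y_1,y_1')\big)\le4D/N_\ell .
\]
So $r(y,y')$ takes one value with probability at least $1-4D/N_\ell>1/2$. Define $r(Y,Y')$ to be this value. This extends $r$ symmetrically from points to blocks. Each block that is a simplex becomes a new point, which is a center of that simplex and has level less than $\ell$.

To see that the blocks form a $t'$-system, take at most $t'$ of them, with matrix $\mathbf M$, and draw $n$ independent uniform samples from each. By the union bound there is an outcome in which, for any two of the samples, the value of $r$ is the one assigned to their blocks. The samples can be represented by vectors. The averages of these vectors within the blocks have Gram matrix $\mathbf M$ plus a diagonal matrix with entries in $[0,1/n]$. Hence $\mathbf M+\bI/n$ is PSD, and by the choice of $n$ so is $\mathbf M$.

Now apply this step to the positive levels of $\bar L$ in decreasing order. Choose the constants backwards, starting with $t'=D+3$ at the last step; this determines $t$. Put $N=\max_\ell N_\ell$. No point of level $\ell$ is added at or after the step for $\ell$. So in the final system, any simplex $Y$ of level $\ell$ with at least $N$ points contains a simplex $Y_0$ with $N_\ell>2D$ points that has a center $p$.

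Let $x\in P$. If $D+1$ points $y\in Y_0$ had $r(x,y)\ne r(x,p)$, we could represent them, $x$ and $p$ by vectors. The vectors $y-p$ would be orthogonal and of length at most $1$, with $|\langle x,y-p\rangle|\ge\gamma$. Bessel's inequality would give $(D+1)\gamma^2\le1$, which is false. Hence more than $D$ points $y\in Y_0$ have $r(x,y)=r(x,p)$. So $r(x,p)$ is the constant that Lemma \ref{majority} gives for $Y$, which proves \eqref{limit}.
\end{proof}

From now on $P$ is a system given by Lemma \ref{closure}. Points $x,y$ are \emph{parallel} if $r(x,y)^2=r(x,x)r(y,y)>0$. Representing $x$, $y$ and any third point by vectors, we see that in this case
\begin{equation}\label{parallel}
r(x,\cdot)/\sqrt{r(x,x)}=r(y,\cdot)/\sqrt{r(y,y)}.
\end{equation}
So being parallel is an equivalence relation on the points of positive level. A point $x$ of level $0$ has $r(x,\cdot)=0$.

A function $f$ on $P$ has \emph{complexity at most $b$} if there are points $z_1,\dots,z_b$ such that $f(y)$ is determined by $r(z_1,y),\dots,r(z_b,y)$. The centers were adjoined in order to obtain the following sparsity property.

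\begin{lemma}\label{sparse}
Let $\ell>0$, and let $f$ have complexity at most $b$ and vanish at all points of level less than $\ell$. Then any set of pairwise non-parallel points of level $\ell$ at which $f\ne0$ has size bounded in terms of $L$ and $b$.
\end{lemma}
\begin{proof}
On the pairs of such a set, $r$ takes at most $|\bar L|$ values, all less than $\ell$. If the set is large enough, then by Ramsey's theorem it contains a simplex $Y$ with more than $\max(N,bD)$ points. Let $p$ be as in Lemma \ref{closure}. By \eqref{limit}, some $y\in Y$ has $r(z_j,y)=r(z_j,p)$ for all $j\le b$. Then $f(y)=f(p)=0$, a contradiction.
\end{proof}

\section{Constructing the Sets of Joint Extremes}

In this section we prove Theorem \ref{main}. The construction resembles a Cholesky factorization that treats the points of $P$ in increasing order of level. An ordinary Cholesky step may meet negative residuals, which a non-negative factor cannot match. When a pair has received too much mass, we separate its members by a coin toss and supply their mass afresh. Lemma \ref{sparse} ensures that each point takes part in boundedly many tosses.

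\begin{proof}[Proof of Theorem \ref{main}]
Let $t$ be as in Lemma \ref{closure}, and extend the $t$-system $\bR$ to $P$. The points of level $1$ are exactly the original indices $1,\dots,d$. Put
\[
G(x,y)=r(x,y)^m,\qquad\nu(x)=r(x,x)^{m/2},\qquad\delta=\kappa^m,
\]
where $\kappa$ is the largest number less than $1$ of the form $a/\sqrt{bb'}$ with $a,b,b'\in\bar L$ and $bb'>0$. Then $G(x,x)=\nu(x)^2$, and
\begin{equation}\label{cs}
G(x,y)\le\nu(x)\nu(y)\ \text{ always},\qquad G(x,y)\le\delta\,\nu(x)\nu(y)\ \text{ if $x,y$ are not parallel}.
\end{equation}
The constants implied by $O(\cdot)$ depend only on $L$, and not on $d$ or $m$. They may grow from one step to the next, but there are fewer than $2|\bar L|$ steps. We choose $m_0$ so that all the finitely many bounds $O(\delta)$ below are at most $1/4$ for $m\ge m_0$.

\medskip\noindent{\it Updates:} Call a finite family of pairs of functions $s_e:P\to\{-1,0,1\}$ and $h_e:P\to[0,\infty)$ \emph{admissible} if
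\begin{enumerate}
\item[(a)] each $s_e$ and $h_e$ has complexity $O(1)$;
\item[(b)] at each point, only $O(1)$ of these functions are non-zero;
\item[(c)] $s_e(x)=s_e(y)$ and $h_e(x)/\nu(x)=h_e(y)/\nu(y)$ whenever $x,y$ are parallel.
\end{enumerate}
We start from the kernel $K=0$ on $P\times P$. An \emph{update} by an admissible family replaces $K(x,y)$ by
\begin{equation}\label{update}
K(x,y)\prod_e\big(1+s_e(x)s_e(y)\big)+\sum_eh_e(x)h_e(y).
\end{equation}
The kernel stays symmetric and non-negative. By (a) and (b), each row $K(x,\cdot)$ keeps complexity $O(1)$. By (c), parallel points have the same normalized row $K(x,\cdot)/\nu(x)$, and by \eqref{parallel} this is also true of $G$. If all the $s_e$ and $h_e$ vanish at $x$, then the row of $x$ does not change.

There is one stage, consisting of two updates, for each positive $\ell\in\bar L$, in increasing order. During stage $\ell$, call a point \emph{settled} if it has level less than $\ell$ or is parallel to such a point. We claim that at the start of each stage
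\begin{align}
K(x,\cdot)&=G(x,\cdot)&&\text{for every settled }x,\label{inv1}\\
K(y,y)&\le O(\delta)\,\nu(y)^2&&\text{for every unsettled }y.\label{inv2}
\end{align}
This holds at the first stage, where the settled points are those of level $0$.

Suppose that it holds at the start of stage $\ell$. Let $Q$ be a maximal set of pairwise non-parallel unsettled points of level $\ell$. For $q\in Q$ put
\[
W_q=\{y\in P:K(q,y)\ne G(q,y)\}.
\]
This set contains $q$ by \eqref{inv2}, and contains no settled point by \eqref{inv1}. It is a union of parallel classes, and its indicator has complexity $O(1)$. For each $y$, the function $G(y,\cdot)-K(y,\cdot)$ has complexity $O(1)$ and vanishes at all settled points. So Lemma \ref{sparse} shows that
\begin{equation}\label{few}
\text{each $y\in P$ lies in $W_q$ for only $O(1)$ points $q\in Q$.}
\end{equation}
Taking $y\in Q$ and using symmetry, we also get $|Q\cap W_q|=O(1)$.

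\medskip\noindent{\it First Update:} Here we correct $K$ on the pairs of distinct points of $Q$. Put
\[
A_q=\{y\in W_q:\ r(y,z)\,r(q,q)=r(y,q)\,r(q,z)\ \text{ for all }z\in Q\cap W_q\}.
\]
This set is a union of parallel classes, and its indicator has complexity $O(1)$. It contains $q$. If $y\in Q\cap A_q$, then the choice $z=y$ shows that $y$ is parallel to $q$. Hence $Q\cap A_q=\{q\}$.

For each unordered pair $e=\{q,q'\}$ of distinct points of $Q$ with $K(q,q')\ne G(q,q')$, fix an order of its members and define
\[
s_e=1_{A_q}-1_{A_{q'}},\qquad
h_e=\sqrt{\frac{G(q,q')}{\nu(q)\nu(q')}}\left(1_{A_q}\frac{G(q,\cdot)}{\nu(q)}+1_{A_{q'}}\frac{G(q',\cdot)}{\nu(q')}\right).
\]
This family satisfies (a) and (c) by the properties of $A_q$. It satisfies (b) by \eqref{few}, since each $q$ lies in $O(1)$ of the pairs. We update by it.

The functions vanish at settled points, so \eqref{inv1} is preserved. By \eqref{cs},
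\begin{equation}\label{h1}
h_e\le2\sqrt\delta\,\nu .
\end{equation}
So the update multiplies $K(y,y)$ by at most $2^{O(1)}$ and adds $O(\delta)\nu(y)^2$, which preserves \eqref{inv2}. Within $Q$, the functions $s_e,h_e$ vanish outside $e$. Therefore the value of $K$ at two distinct points of $Q$ changes only if they form one of the pairs $e=\{q,q'\}$. In that case $1+s_e(q)s_e(q')=0$ and $h_e(q)h_e(q')=G(q,q')$. Thus $K=G$ on all pairs of distinct points of $Q$.

\medskip\noindent{\it Second Update:} Here we correct the full rows of the points of $Q$. Redefine $W_q$ using the new kernel. The properties of $W_q$ listed above, including \eqref{few}, hold for the same reasons, and now $Q\cap W_q=\{q\}$. For $q\in Q$ define
\[
s_q(y)=\begin{cases}0,&y\notin W_q,\\ 1,&y\in W_q\text{ and }2K(q,y)\le G(q,y),\\-1,&\text{otherwise,}\end{cases}
\]
and let
\[
w_q(y)=G(q,y)-K(q,y)\big(1+s_q(y)\big).
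\]
In each of the three cases $0\le w_q(y)\le G(q,y)$, and $w_q$ vanishes outside $W_q$. By \eqref{inv2}, $K(q,q)\le\nu(q)^2/4$, so $s_q(q)=1$ and $w_q(q)\ge\nu(q)^2/2$. Put $h_q=w_q/\sqrt{w_q(q)}$. By \eqref{cs},
\begin{equation}\label{h2}
h_q(y)\le2\nu(y)\ \text{ always},\qquad h_q(y)\le2\delta\,\nu(y)\ \text{ if $y$ is not parallel to }q.
\end{equation}
The functions $s_q,h_q$ are determined by the rows $K(q,\cdot)$ and $G(q,\cdot)$, which gives (a). Both rows are proportional to $\nu$ on each parallel class, which gives (c). Property (b) is \eqref{few}. We update by this family.

The rows of settled points again do not change. For $q\in Q$, the only functions of the family that are non-zero at $q$ are $s_q$ and $h_q$. So the new row of $q$ is
\[
K(q,y)\big(1+s_q(y)\big)+w_q(y)=G(q,y).
\]
The rows of points parallel to $q$ are then correct too, and these are exactly the points that become settled. This gives \eqref{inv1} for the next stage. The points that remain unsettled are parallel to no point of $Q$, so (b) and \eqref{h2} give \eqref{inv2}. This proves the claim. After the last stage, $K=G$ on $P\times P$.

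\medskip\noindent{\it The Measure:} Let $e$ and $f$ now range over the indices of all the updates, kept distinct. Take independent uniform signs $\varepsilon_f$, and put
\[
X_e(i)=h_e(i)\prod_f\big(1+\varepsilon_fs_f(i)\big),\qquad i=1,\dots,d,
\]
where the product is over the indices of the updates later than that of $e$. Unwinding \eqref{update} gives
\[
r(i,j)^m=\sum_e\mathbb E\big(X_e(i)X_e(j)\big)\qquad\text{for all }i,j.
\]
Since $X_e\ge0$, this proves (ii).

By (b), \eqref{h1} and \eqref{h2}, we have $X_e(i)\le B$ for some constant $B=O(1)$. Given the signs, form a random set $S_e$ by including each $i$ independently with probability $X_e(i)/B$. Let $\mu$ be $B^2$ times the sum of the laws of the $S_e$. Then
\begin{equation}\label{loads}
\mu(i,j\in S)=r(i,j)^m\quad(i\ne j),\qquad\mu(i\in S)=B\sum_eh_e(i)=O(1).
\end{equation}
For a small enough $c$ depending only on $L$, Corollary \ref{sets} applies to $c\mu$. This proves (i).

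Finally, assume the hypothesis of (iii). If an original index $i$ were parallel to a point $p$ of level less than $1$, then $r(i,p)$ would be a positive element of $L$ with square $r(p,p)\in L$. So no original index is parallel to another point, and $Q=\{1,\dots,d\}$ in the last stage. Omit the second update of that stage. The off-diagonal entries among the original indices are already correct, so \eqref{loads} still holds. By \eqref{h1} and \eqref{h2}, every remaining $h_e$ is at most $2\sqrt\delta$ at the original indices. Hence $\mu(i\in S)=O(\sqrt\delta)$, which is at most $1$ after increasing $m_0$. This proves (iii).
\end{proof}

\begin{remark}
Negative correlations can be allowed. If a correlation matrix has off-diagonal entries in a fixed finite subset of $(-1,1)$, then its entrywise square is again a correlation matrix. Theorem \ref{main} then gives a TDM with off-diagonal entries $c|\rho_{ij}|^{2m}$.
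\end{remark}

\section{On Testing Membership with a Single Fixed Parameter}

For fixed $L$, Theorem \ref{main} solves a relaxed realization problem by inspecting submatrices of bounded order. Either one of them is not PSD, and $\bR$ is not a TDM, or $(1-c)\bI+c\bR^{\circ m_0}$ is a TDM. One might hope that fixing $L$ also makes the exact problem tractable. We show that, unless $\mathrm P=\mathrm{NP}$, this fails already for $L=\{0,\alpha\}$.

We use the following result of Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{FHKS}, which builds on \cite{Petrank}. There is an $\varepsilon>0$ such that, among graphs of maximum degree five, it is NP-hard to distinguish those that are $3$-colorable from those in which every $3$-coloring leaves at least a fraction $\varepsilon$ of the edges monochromatic. The masking of colors in the proof is borrowed from the private computation protocols of \cite{FKN}.

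\begin{theorem}\label{hard}
There is an $\alpha_0>0$ such that, for every fixed rational $\alpha\in(0,\alpha_0]$, the following problem is NP-complete: given the adjacency matrix $\bA$ of a graph, decide whether $\bI+\alpha\bA$ is a TDM.
\end{theorem}
\begin{proof}
The general realization problem is in NP \cite{ST,JNS}. For hardness, put
\[
\Delta=9\cdot3\cdot54,\qquad\alpha_0=\min\{\varepsilon/162,\ (1+2^\Delta+\Delta)^{-1}\}.
\]
Let $F$ be a graph of maximum degree five with $n\ge1$ edges, oriented arbitrarily. Introduce variables $a_u,b_u\in\mathbb Z_3$ for each vertex $u$. For each edge $e=uv$, introduce variables $\sigma_e\in\{\pm1\}$, $\eta_e,y_e,z_e\in\mathbb Z_3$ and $w_e\in\mathbb Z_3^2$, and three constraints
\[
y_e=\sigma_e(a_u-a_v)+\eta_e,\qquad z_e=\sigma_e(b_u-b_v)-\eta_e,\qquad y_e+z_e\ne0 .
\]
We count $w_e$ as a variable of the third constraint, so that each constraint has exactly $54$ solutions in its own variables. If all three hold, then the coloring $a+b$ gives different colors to $u$ and $v$.

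Let $H$ have a vertex for each constraint and each of its solutions, so $162n$ vertices in all. Join two distinct vertices when their solutions agree on all shared variables. Take $k=\lfloor1/(54\alpha)\rfloor$ disjoint copies of $H$, and add one vertex $o$ adjacent to all the others. Let $\bA$ be the adjacency matrix of this graph.

\smallskip\noindent{\it Negative Instances:} Suppose that every $3$-coloring of $F$ leaves at least $\varepsilon n$ edges monochromatic. A clique of $H$ has at most one vertex for each constraint, and extends to an assignment of all the variables. So it has at most $(3-\varepsilon)n$ vertices. Suppose that $\mu$ realizes $\bI+\alpha\bA$ as in Corollary \ref{sets}. Every set of positive mass is a clique, so
\[
162nk\alpha=\sum_{i\ne o}\mu(o,i\in S)\le(3-\varepsilon)n .
\]
But $162k\alpha>3-162\alpha\ge3-\varepsilon$. So $\bI+\alpha\bA$ is not a TDM.

\smallskip\noindent{\it Positive Instances:} Let $x$ be a proper $3$-coloring of $F$. Choose all the $a_u,\sigma_e,\eta_e,w_e$ independently and uniformly, put $b=x-a$, and define $y_e,z_e$ by the first two constraints. All the constraints hold, so their solutions form a random clique $S_1$ of $H$. Each solution is uniform among its $54$ possibilities. This is immediate for the first two constraints. For the third, $y_e$ is uniform and independent of $y_e+z_e=\sigma_e(x_u-x_v)$, which is uniform on $\{\pm1\}$. Also, constraints whose edges have no common endpoint have independent solutions.

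Call two distinct vertices of $H$ \emph{near} if their edges in $F$ have a common endpoint, and \emph{far} otherwise. Far vertices are adjacent, and each vertex is near at most $\Delta$ others. For each near pair, choose one of its members by an independent fair coin. Keep the vertices chosen in all their near pairs, and thin them independently so that each vertex survives with probability exactly $2^{-\Delta}$. The resulting set $S_2$ contains no near pair, and contains each far pair with probability $4^{-\Delta}$.

In each copy of $H$, take $54$ times the law of $S_1\cup\{o\}$ plus $\frac{53}{54}4^\Delta$ times the law of $S_2$. Each pair $\{o,i\}$ and each far pair receives mass $1$. A near pair receives mass at most $1$, and mass $0$ if it is non-adjacent. Add mass to two-element sets to bring every adjacent near pair up to $1$. The total mass of the sets containing $o$ is now $54k\le1/\alpha$. For any other vertex it is at most $1+2^\Delta+\Delta\le1/\alpha$. Multiplying the measure by $\alpha$ and applying Corollary \ref{sets}, we see that $\bI+\alpha\bA$ is a TDM.
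\end{proof}

\section{Conclusion and Discussion}

For families in which each off-diagonal entry is zero or one of $k$ parameters, two natural problems behave very differently. Membership in a constraint polytope can be NP-complete even with one parameter at one fixed value. The linear span of the limiting constraint region, however, is determined by positive semidefiniteness.

The constants in Theorem \ref{main} come from repeated use of Ramsey's theorem and are far too large for numerical work. We do not know how the best exponent depends on $L$, or whether it can be bounded in terms of $|L|$ alone. The threshold $\alpha_0$ of Theorem \ref{hard} is also very small. Some restriction on $\alpha$ is needed unless $\mathrm P=\mathrm{NP}$. For $1/2<\alpha\le1$, Corollary \ref{sets} excludes an induced path on three vertices, and $\bI+\alpha\bA$ is a TDM exactly when the graph is a disjoint union of cliques. It would be interesting to locate the value of $\alpha$ at which hardness begins.

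We close with the nearest earlier work. For a graph with at least one edge, the largest $\alpha$ for which $\bI+\alpha\bA$ is a TDM equals $-1/\lambda^*_K$, where $\lambda_K^*$ is the clique partition parameter of Cioab\u{a}, Elzinga and Gregory \cite{CEG}. They use $\lambda^*_K$ as a lower bound for the least eigenvalue. The case $L=\{0,\rho\}$ of Theorem \ref{main} is a converse, bounding $|\lambda_K^*|$ by a function of that eigenvalue. This case is closely related to the structure theory of Hoffman \cite{Hoffman} and of Kim, Koolen and Yang \cite{KKY}, which covers most edges of a graph with bounded least eigenvalue by dense subgraphs. Polynomial bounds for the large cliques in such graphs are given in \cite{JMTZ,Yip}, and they suggest much better constants for one parameter than our proof provides. These results concern a single non-zero value. With several values, sectors can be nested and can be correlated with one another, and Examples \ref{ex1} and \ref{ex2} show that neither a rescaling nor a power suffices alone.

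Theorem \ref{main}(ii) may also be compared with the theorem of FitzGerald and Horn \cite{FH}. For $d\times d$ PSD matrices with non-negative entries, all positive real entrywise powers $m\ge d-2$ are PSD, and the threshold $d-2$ is best possible. For correlation matrices with entries in a fixed finite subset of $[0,1]$ and no off-diagonal ones, a threshold independent of $d$ suffices, and it even gives complete positivity.

\begin{thebibliography}{99}\small
\bibitem{BDKS} I. Balla, F. Dr\"axler, P. Keevash and B. Sudakov. Equiangular lines and spherical codes in Euclidean space. \emph{Invent. Math.} 211 (2018).
\bibitem{BE} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995, Section 5.1.
\bibitem{Bukh} B. Bukh. Bounds on equiangular lines and on related spherical codes. \emph{SIAM J. Discrete Math.} 30 (2016).
\bibitem{CH} A. Chevalier and E. Hrushovski. Piecewise interpretable Hilbert spaces. Preprint, 2021.
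\bibitem{CEG} S. M. Cioab\u{a}, R. J. Elzinga and D. A. Gregory. Some observations on the smallest adjacency eigenvalue of a graph. arXiv:1912.03957.
\bibitem{EHW} P. Embrechts, M. Hofert and R. Wang. Bernoulli and tail-dependence compatibility. \emph{Ann. Appl. Probab.} 26 (2016).
\bibitem{FHKS} U. Feige, M. M. Halld\'orsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.} 32 (2002).
\bibitem{FKN} U. Feige, J. Kilian and M. Naor. A minimal model for secure computation. \emph{Proc. 26th ACM STOC} (1994).
\bibitem{FSS} U.-R. Fiebig, K. Strokorb and M. Schlather. The realization problem for tail correlation functions. \emph{Extremes} 20 (2017), 121--168.
\bibitem{FH} C. H. FitzGerald and R. A. Horn. On fractional Hadamard powers of positive definite matrices. \emph{J. Math. Anal. Appl.} 61 (1977).
\bibitem{Hoffman} A. J. Hoffman. On spectrally bounded graphs. In \emph{A Survey of Combinatorial Theory}, North-Holland, 1973.
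\bibitem{JNS} A. Jan{\ss}en, S. Neblung and S. Stoev. Tail-dependence, exceedance sets, and metric embeddings. \emph{Extremes} 26 (2023); arXiv:2212.01044.
\bibitem{JMTZ} Z. Jin, A. Milojevi\'c, I. Tomon and S. Zhang. From small eigenvalues to large cuts, and Chowla's cosine problem. arXiv:2509.03490.
\bibitem{KKY} H. K. Kim, J. H. Koolen and J. Y. Yang. A structure theory for graphs with fixed smallest eigenvalue. \emph{Linear Algebra Appl.} 504 (2016).
\bibitem{KSSW} D. Krause, M. Scherer, J. Schwinn and R. Werner. Membership testing for Bernoulli and tail-dependence matrices. \emph{J. Multivariate Anal.} 168 (2018).
\bibitem{Petrank} E. Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity} 4 (1994).
\bibitem{ST} N. D. Shyamalkumar and S. Tao. On tail dependence matrices: the realization problem for parametric families. \emph{Extremes} 23 (2020), 245--285; arXiv:1901.02157.
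\bibitem{Yip} F. Yip. Lower bounds for the magnitude of the minimum eigenvalue of graphs with applications to MaxCut and Chowla's cosine problem. arXiv:2610.01657.
\end{thebibliography}

\end{document}
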